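# The Price of Linear Forecasts for Persistent Financial Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much optimal filtering can gain over linear forecasting when durations follow the Markov-Switching Multifractal Duration (MSMD) model. We find the exact worst case for every horizon and every innovation distribution. One step ahead, the largest possible reduction in mean square error is the fraction $(1+\sqrt{\mathrm E\epsilon^2})^{-2}$, or 17.2% for exponential innovations. For cumulative forecasts the ratio of the two errors is always below $1+\sqrt3/2$, and every specification approaches this value when its multipliers switch slowly. The unique minimax linear forecast is that of a short-memory ACD(1,1) model whose dynamics depend only on the horizon and the innovation variance. Long memory matters when one model must serve all horizons up to $H$. An ACD model of fixed order can then lose a power of $H$, however it is tuned. The best linear model chosen without knowledge of the MSMD dynamics loses a factor of exact order $\log H$, and it must imitate fractional integration of order $1/2$. The bound $1+\sqrt3/2$ extends to counts and realized volatility in the binomial model with exponential innovations.

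## 1 Introduction

Persistent financial durations can be forecast by filtering a latent state, by linear projection on the past, or by a simple recursion such as the Autoregressive Conditional Duration (ACD) model of Engle and Russell (1998). Žikeš, Baruník and Shenai (2017, henceforth ZBS) compare all three for the MSMD model. This model, also proposed by Chen, Diebold and Schorfheide (2013), carries the multifractal volatility process of Calvet and Fisher (2004) over to durations. ZBS find that filtering tends to beat linear projection, that both tend to beat the ACD, and that the advantage over the ACD grows with the horizon.

These findings concern particular data sets. Suppose that the MSMD model is true. How large can the gaps be, and which of them are due to long memory? The question has practical weight, since the filter runs on $2^k$ states even for $k$ binomial multipliers. For the multifractal model the evidence so far is numerical. Lux (2008) and Lux and Morales-Arias (2009) report simulations in which linear forecasts lose little.

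We first determine the supremum, over all MSMD processes, of the ratio of the linear to the optimal mean square error. It is attained in the limit by binomial specifications. A single ACD(1,1) forecast meets the bound for all MSMD processes at once, even against a forecaster who observes the multipliers, and no other linear forecast does. Thus, at any one horizon, nonlinearity and long memory together can be worth no more than nonlinearity alone is worth in the worst case.

Second, we show that the small losses seen in simulations are not a general feature. For every number of multipliers, multiplier distribution and innovation distribution, slow switching produces horizons at which the linear error exceeds the optimal one by almost 87%.

Finally, we identify a role for long memory. The minimax ACD changes with the horizon, whereas a fitted model is usually iterated to produce forecasts at all horizons. We prove that this requirement is costly for models of low order. For a model chosen without knowledge of the MSMD dynamics, we find the exact order of the unavoidable cost and show that it singles out the memory parameter $1/2$.

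Several strands of earlier work are close to ours. Andersen, Bollerslev and Meddahi (2004) use eigenfunction expansions to compare linear volatility forecasts with forecasts that know the state, and evaluate the gap in particular models. We use the same kind of expansion. Muth (1960) shows that exponential smoothing is optimal for a random walk observed with noise, and Cox (1961) studies its robustness. Tiao and Tsay (1994) observe that an ARMA(1,1) tuned to the horizon forecasts long-memory series well. Our saddle-point argument follows the pattern of minimax prediction theory (Kassam and Poor, 1985), but the benchmark here is the optimal nonlinear forecast. The conditioning argument of Cover and Hart (1967) gives a bound of 2, as we explain in Section 2. Comparisons of iterated and direct forecasts, such as Ing (2004) and Somalwar et al. (2026), concern estimation error and misspecification in linear systems. We are not aware of earlier sharp bounds of the kind proved here, for the MSMD model or for reversible latent-state models in general.

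Section 2 sets out the model and its forecasts. Section 3 compares linear and optimal forecasts at a given horizon, and Section 4 treats models that serve many horizons. Section 5 turns to counts and realized volatility, and Section 6 concludes. All proofs are in the Appendix.

## 2 The MSMD model and its forecasts

The durations are
$$X_i=\psi_i\epsilon_i,\qquad \psi_i=\bar\psi\prod_{j=1}^kM_{j,i},\qquad i\in\mathbb Z .$$
The multipliers are independent stationary chains. At each date, $M_{j,i}$ is redrawn from the law of a positive variable $M$ with probability $\gamma_j=1-(1-\gamma_k)^{b^{j-k}}$, and otherwise keeps its value. Here $b>1$, $0<\gamma_k<1$, $\mathrm EM=1$ and $0<\mathrm{Var}(M)<\infty$. In the binomial specification, $M$ equals $m_0\in(1,2)$ or $2-m_0$ with equal probabilities.

The innovations $\epsilon_i$ are positive, iid and independent of the multipliers, with mean one and variance $v\in(0,\infty)$. We fix their distribution and write $\mathcal M$ for the class of all MSMD processes that have it.

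### 2.1 Three forecasts

Like ZBS, we forecast the cumulative duration $T_h=X_1+\dots+X_h$. A *linear rule* is a square-summable sequence $a=(a_j)_{j\ge0}$. It gives the forecast
$$h\bar\psi+\sum_{j\ge0}a_j(X_{-j}-\bar\psi),$$
whose mean square error we denote by $V_h(a)$. We compare three errors:

- $V_h^{\rm lin}=\min_aV_h(a)$ is the error of the best linear forecast.
- $V_h^{\rm opt}$ is the error of the optimal forecast $\mathrm E(T_h\mid X_i,\ i\le0)$.
- $V_h^{\rm or}$ is the error of an oracle who also observes all multipliers up to date 0.

Clearly $V_h^{\rm or}\le V_h^{\rm opt}\le V_h^{\rm lin}$. The multipliers are reversible, so $X_{-1}+\dots+X_{-h}$ and $T_h$ are iid given the state at date 0. Using the first to forecast the second has error $2V_h^{\rm or}$. This is the Cover–Hart bound.

The ACD(1,1) recursion is $\hat X_{i+1}=\bar\psi+\alpha(X_i-\bar\psi)+\beta(\hat X_i-\bar\psi)$. Its forecast of $T_h$ is the rule
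$$a_j=\alpha\,(1+\rho+\dots+\rho^{h-1})\,\beta^j,\qquad \rho=\alpha+\beta .$$

### 2.2 Autocovariances and forecast errors

For nonempty $J\subseteq\{1,\dots,k\}$ let $\rho_J=\prod_{j\in J}(1-\gamma_j)$. With $\delta_\rho$ the unit mass at $\rho$, put
$$\mu=\bar\psi^2\sum_J\mathrm{Var}(M)^{|J|}\delta_{\rho_J},\qquad \nu=\mu+v\,\mathrm E(\psi_0^2)\,\delta_0 .$$
The total mass of $\mu$ is $\mathrm{Var}(\psi_0)$, and $\mathrm{Cov}(X_0,X_j)=\int\rho^{|j|}\,\nu(d\rho)$. Define
$$g(\rho)=\sum_{i=1}^h\rho^i,\qquad u(\rho)=\sum_{i,j=1}^h\rho^{|i-j|}-g(\rho)^2=(1-\rho^2)\sum_{j=1}^h(1+\dots+\rho^{j-1})^2 .$$
For an AR(1) process $Y_i$ with unit variance and coefficient $\rho$, $u(\rho)$ is the smallest linear error in forecasting $Y_1+\dots+Y_h$. The rule $a$ has the additional error
$$e_a(\rho)=\mathrm{Var}\Big(g(\rho)Y_0-\sum_{j\ge0}a_jY_{-j}\Big).$$
We show in Appendix A.1 that
$$V_h^{\rm or}=\int u\,d\nu,\qquad V_h(a)=\int(u+e_a)\,d\nu. \tag{2.1}$$

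## 3 Linear versus optimal forecasting

### 3.1 The worst case

For $0\le\rho\le1$ and $x>0$, let $G=G(\rho,x)$ be the nonnegative root of
$$x\rho^2G^2=(1-\rho^2)\big(1-(1+x)G\big). \tag{3.1}$$
This is the Kalman gain for a unit-variance AR(1) process observed in noise of variance $x$. Set
$$R(\rho,x)=\frac{x\,g(\rho)^2\,G(\rho,x)}{u(\rho)+hx},\qquad C(h,v)=1+\max_{0\le\rho\le1}R(\rho,v).$$

**Proposition 1.** *For every $h\ge1$, the maximum is attained at a unique $\rho_*\in(0,1)$. Let $a^*$ be the ACD(1,1) rule with $\alpha=\rho_*G(\rho_*,v)$ and $\beta=\rho_*-\alpha$.*

*(i) Every process in $\mathcal M$ satisfies $V_h(a^*)<C(h,v)\,V_h^{\rm or}$.*

*(ii) $\sup_{\mathcal M}V_h^{\rm lin}/V_h^{\rm opt}=C(h,v)$, and the supremum over binomial specifications is the same.*

*(iii) The only linear rule with $V_h(a)\le C(h,v)V_h^{\rm opt}$ throughout $\mathcal M$ is $a^*$.*

The main step of the proof is that no mixture of decay rates is less favourable than a single one. This follows from a count of sign changes that is valid at every horizon. The least favourable processes therefore have, in the limit, a geometric autocorrelation function.

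The next result makes the constant explicit. Let $\ell_h=\sqrt{(h+1)(2h+1)/6}$.

**Proposition 2.** *(i) One step ahead,*
$$1-\frac1{C(1,v)}=\frac1{(1+\sqrt{1+v})^2}.$$
*(ii) At every horizon,*
$$C(h,v)<C_0(h):=1+\frac h{1+2\ell_h}<1+\frac{\sqrt3}2,$$
*and $C(h,v)\to C_0(h)$ as $v\to0$. The integrated ACD rule $a$ with $\beta=\ell_h/(1+\ell_h)$ and $\alpha=1-\beta$ satisfies $V_h(a)\le C_0(h)V_h^{\rm or}$ for every MSMD process and every $v$.*

For exponential innovations, $C(1,1)=(1+\sqrt2)/2$, and the minimax ACD has $\alpha\approx0.267$ and $\beta\approx0.644$. The rule in (ii) is exponential smoothing, and it requires no parameter of the process, not even the mean. At the horizons $h=1,5,10,20$ studied by ZBS, $C_0(h)$ equals $4/3$, 1.655, 1.746 and 1.801.

These numbers help in reading a forecast comparison. For Swiss franc durations at $h=20$, ZBS report errors of 159.35 for the exponential ACD and 75.08 for the filtered MSMD with eight multipliers. The ratio is 2.12. If these were population values under an MSMD process, then exponential smoothing with $\beta=0.923$ would necessarily beat the fitted ACD. A gap of that size cannot be attributed wholly to short memory or linearity.

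The upper bounds use only (2.1) and the form of $\nu$. By the spectral theorem, they hold whenever $\psi_i$ is a square-integrable function of a stationary Markov chain with a self-adjoint, nonnegative transition operator. This covers the model of Bauwens and Veredas (2004) with a Gaussian factor and nonnegative autoregressive coefficient, and any reversible diffusion sampled at equal intervals. Squared returns in the Gaussian model of Calvet and Fisher (2004) are the case $v=2$, for which the largest one-step gain from filtering is 13.4%.

### 3.2 Slowly switching multipliers

The specifications used to prove Proposition 1(ii) are extreme. At long horizons, slow switching alone is enough. Write $\sigma^2=v\,\mathrm E\psi_0^2$ and $q=\mathrm E(\psi_1-\psi_0)^2$.

**Proposition 3.** *Fix $k$, $b$, $\bar\psi$ and the laws of $M$ and $\epsilon$. Let $\gamma_k\to0$ and $h\to\infty$ so that $h\sqrt q/\sigma\to y\in(0,\infty)$. Then*
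$$\frac{V_h^{\rm lin}}{V_h^{\rm opt}}\to1+\frac{3y}{3+y^2}.$$
*The limit equals $1+\sqrt3/2$ at $y=\sqrt3$. In particular, $C(h,v)\to1+\sqrt3/2$ as $h\to\infty$ for every $v$.*

The critical horizon is of the order of the square root of the length of a regime. A linear filter must average over a window of this order. A nonlinear filter can use a longer window and discard it after a switch. This advantage of nonlinear filtering is well known for finite chains (Khasminskii and Zeitouni, 1996).

## 4 Competing duration models at many horizons

A *linear model* is a real power series $A(z)=1-\sum_{j\ge1}\phi_jz^j$ with square-summable coefficients. It forecasts $X_i-\bar\psi$ by $\sum_j\phi_j(X_{i-j}-\bar\psi)$, and multi-step forecasts are obtained by iteration. Let $V_h(A)$ be its error in forecasting $T_h$.

We say that $A$ has *order $p$* if it is a ratio of polynomials of degree at most $p$. This includes every ACD model with at most $p$ lags of each kind.

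### 4.1 Models of finite order

In the next result the model may be tuned to the true process.

**Proposition 4.** *Fix $k$, $\bar\psi$ and the laws of $M$ and $\epsilon$. Let $\gamma_k=1/b$ and $H=\lceil b^{k+1}\rceil$. If $p<k$, there is $c>0$ such that, for all large $b$, every model of order $p$ satisfies*
$$\max_{h\le H}V_h(A)/V_h^{\rm lin}\ge c\,b^{1/(4p+2)}.$$
*By contrast, there are models of order $k$ for which $V_h(A)/V_h^{\rm opt}$ is bounded uniformly in $h$ and in large $b$.*

So with two multipliers there is already an unbounded gap between the best single ACD(1,1) and a family of ACD(1,1) forecasts indexed by the horizon.

### 4.2 Models with long memory

Now suppose that $A$ must be chosen without knowledge of the MSMD dynamics. Define
$$K_H(A)=\sup_{\mathcal M}\,\max_{h\le H}\,V_h(A)/V_h^{\rm opt},\qquad \lambda_H=3H^{-1}\log H .$$

**Proposition 5.** *There are constants $c_1>0$, depending only on $v$, and $c_2<\infty$ such that the following hold for all large $H$.*

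*(i) Every linear model has $K_H(A)\ge c_1\log H$.*

*(ii) The model $A(z)=(1-z)^d$ with $d=\frac12+1/\log H$ has $K_H(A)\le c_2\log H$.*

*(iii) If a sequence of models satisfies $K_H(A_H)=H^{o(1)}$, then $|A_H(1-\lambda)|=\lambda^{1/2}H^{o(1)}$ uniformly in $\lambda\in[\lambda_H,1)$.*

The filter in (ii) is that of the simplest fractionally integrated ACD model (Jasiak, 1998). As a description of durations that model has awkward moment properties, but as a forecasting device it is minimax up to a constant. By (iii), the filter $(1-z)^d$ with any fixed $d\ne1/2$ loses a power of $H$ along a sequence of horizons.

## 5 Relation to counts and realized volatility

Let $N$ be the counting process of the events, under the measure that makes it stationary in calendar time. As in Oomen (2006) and ZBS, the log price jumps by $\xi_j$ at the event time $t_j$. The $\xi_j$ are iid centred normal variables, independent of the durations and multipliers. Realized variance on $(0,t]$ is the sum of squared price increments over a fixed partition of that interval.

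**Proposition 6.** *Let the multipliers be binomial and the innovations exponential. For every $t>0$, the forecast*
$$\sqrt3\sum_{t_j\le0}e^{\sqrt3\,t_j/t}\,\xi_j^2$$
*of realized variance on $(0,t]$ has mean square error at most $1+\sqrt3/2$ times that of the best forecast based on all past events, prices and multipliers. With $\xi_j^2$ replaced by 1, the same holds for forecasting $N(t)$.*

## 6 Conclusion

Under the MSMD model, the value of optimal filtering has a sharp ceiling, and an ACD(1,1) forecast matched to the horizon always stays within it. Larger losses are possible when one low-order model is iterated across horizons. This suggests using the rule of Proposition 2(ii) as a benchmark in comparisons of duration models.

All our results concern population mean square error. They do not cover estimation error or other loss functions. We have not determined the best constant multiplying $\log H$ in Proposition 5, nor whether Proposition 6 extends to Weibull innovations.

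## References

Andersen, T. G., Bollerslev, T. and Meddahi, N. (2004). Analytical evaluation of volatility forecasts. *International Economic Review* 45, 1079–1110.

Bauwens, L. and Veredas, D. (2004). The stochastic conditional duration model. *Journal of Econometrics* 119, 381–412.

Calvet, L. E. and Fisher, A. J. (2004). How to forecast long-run volatility. *Journal of Financial Econometrics* 2, 49–83.

Chen, F., Diebold, F. X. and Schorfheide, F. (2013). A Markov-switching multifractal inter-trade duration model, with application to US equities. *Journal of Econometrics* 177, 320–342.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory* 13, 21–27.

Cox, D. R. (1961). Prediction by exponentially weighted moving averages and related methods. *Journal of the Royal Statistical Society B* 23, 414–422.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

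Engle, R. F. and Russell, J. R. (1998). Autoregressive conditional duration. *Econometrica* 66, 1127–1162.

Hansen, L. P. and Sargent, T. J. (1980). Formulating and estimating dynamic linear rational expectations models. *Journal of Economic Dynamics and Control* 2, 7–46.

Ing, C.-K. (2004). Selecting optimal multistep predictors for autoregressive processes of unknown order. *Annals of Statistics* 32, 693–722.

Jasiak, J. (1998). Persistence in intertrade durations. *Finance* 19, 166–195.

Kassam, S. A. and Poor, H. V. (1985). Robust techniques for signal processing: a survey. *Proceedings of the IEEE* 73, 433–481.

Khasminskii, R. and Zeitouni, O. (1996). Asymptotic filtering for finite state Markov chains. *Stochastic Processes and their Applications* 63, 1–10.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications* 35, 454–466.

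Lux, T. (2008). The Markov-switching multifractal model of asset returns: GMM estimation and linear forecasting of volatility. *Journal of Business & Economic Statistics* 26, 194–210.

Lux, T. and Morales-Arias, L. (2009). Forecasting volatility under fractality, regime-switching, long memory and Student-t innovations. Kiel Working Paper 1532.

Muth, J. F. (1960). Optimal properties of exponentially weighted forecasts. *Journal of the American Statistical Association* 55, 299–306.

Oomen, R. C. A. (2006). Properties of realized variance under alternative sampling schemes. *Journal of Business & Economic Statistics* 24, 219–237.

Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

Somalwar, A., Lee, B. D., Pappas, G. J. and Matni, N. (2026). Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465.

Tiao, G. C. and Tsay, R. S. (1994). Some advances in non-linear and adaptive modelling in time-series. *Journal of Forecasting* 13, 109–131.

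Žikeš, F., Baruník, J. and Shenai, N. (2017). Modeling and forecasting persistent financial durations. *Econometric Reviews* 36, 1081–1110. arXiv:1208.3087.

## A Mathematical appendix

We write $\langle\cdot\rangle$ for the average over the circle $|z|=1$, and $\|\varphi\|^2=\langle|\varphi|^2\rangle$. Let $P_\rho(z)=(1-\rho^2)/|1-\rho z|^2$. The spectral density of the durations, normalized so that its average is the variance, is $f=\int P_\rho\,\nu(d\rho)$.

### A.1 Derivation of (2.1)

Let $Y_{J,i}=\bar\psi\prod_{j\in J}(M_{j,i}-1)$, so that $\psi_i-\bar\psi=\sum_JY_{J,i}$. These processes are uncorrelated with one another at all leads and lags. Each has variance $\bar\psi^2\mathrm{Var}(M)^{|J|}$, and the oracle's forecast of $Y_{J,i}$ is $\rho_J^iY_{J,0}$. The remainder $X_i-\psi_i$ is white noise of variance $v\mathrm E\psi_0^2$, uncorrelated with all the $Y_{J,i}$. This gives the covariance formula of Section 2.2.

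The oracle's forecast of $T_h$ is $h\bar\psi+\sum_Jg(\rho_J)Y_{J,0}$. Subtracting its variance from $\mathrm{Var}(T_h)$ gives the first part of (2.1). For the second part, put $D_a(z)=\sum_{j<h}z^j-z^h\sum_ja_jz^j$. Then
$$V_h(a)=\langle|D_a|^2f\rangle,\qquad \langle|D_a|^2P_\rho\rangle=u(\rho)+e_a(\rho).$$

We record two further facts. First, $e_a(\rho)+xe_a(0)$ is the error of the rule $a$ in estimating $g(\rho)Y_0$, when the AR(1) process is observed in white noise of variance $x$. The steady-state Kalman filter has gain $G$ and error variance $xG$, because (3.1) is the Riccati equation $xG=(1-G)(1-\rho^2+\rho^2xG)$. Hence, for $0<\rho<1$ and $x>0$,
$$\min_a\{e_a(\rho)+xe_a(0)\}=xg(\rho)^2G, \tag{A.1}$$
and the unique minimizer is $a_j=g(\rho)G\,\theta^j$ with $\theta=\rho(1-G)$.

Second, for any geometric rule $a_j=w\theta^j$, summing the series gives
$$e_a(\rho)=g^2-\frac{2gw}{1-\theta\rho}+\frac{w^2}{1-\theta^2}\,\frac{1+\theta\rho}{1-\theta\rho}
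=\Big(g-\frac w{1-\theta\rho}\Big)^2+\frac{w^2\theta^2(1-\rho^2)}{(1-\theta^2)(1-\theta\rho)^2}. \tag{A.2}$$

### A.2 Proof of Proposition 1

**Lemma 1.** *Let $a_j=w\theta^j$ with $0<\theta<1$ and $0<w\le h(1-\theta)$. Let $K>0$ and $F=Ku-e_a$. Suppose that $F(0)\ge0$, and that some $\rho_*\in(0,1]$ satisfies $F'(\rho_*)=0$ and $F(\rho_*)\le F(0)$. Then $F(\rho)>F(\rho_*)$ for all $\rho\in(0,1]\setminus\{\rho_*\}$.*

*Proof.* Put $e_0=e_a(0)=w^2/(1-\theta^2)$. The hypotheses give $e_0<wh$ and $e_0\le Kh$. By (A.2), $F(\rho)=\sum_jF_j\rho^j$ for $|\rho|<1/\theta$, where for $j\ge1$
$$F_j=2K(h-j)_+-(K+1)n_j+2w\sum_{i=1}^{\min(j,h)}\theta^{j-i}-2e_0\theta^j,\qquad n_j=\big(\min(j-1,\,2h+1-j)\big)_+ .$$
We show that the indices $j\ge1$ with $F_j<0$ form an interval.

The first coefficient is positive, since
$$F_1/2=K(h-1)+w-e_0\theta\ \ge\ e_0(1-\theta)+w-e_0/h\ >\ 0 .$$
For $1\le j\le h$, $F_j$ is an affine function of $j$ minus a positive multiple of $\theta^j$, so it is concave in $j$. The negative terms in this range, if any, therefore form a final segment of $\{1,\dots,h\}$.

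For $j\ge h$ we have
$$F_j=c\,\theta^j-(K+1)n_j,\qquad c=2w\sum_{i=1}^h\theta^{-i}-2e_0>0 .$$
Since $n_{h+1}=n_h+1$, it follows that $F_{h+1}<F_h$. On $\{h+1,\dots,2h+1\}$ the sequence is convex, and for $j\ge2h+1$ it is positive. So the negative terms with $j>h$ form an interval, which contains $h+1$ if $F_h<0$. This proves the claim.

The coefficients of $F'$ thus change sign at most twice. Descartes' rule for power series (Pólya and Szegő, 1976, Part V, Chapter 1) states that the number of positive zeros within the radius of convergence, counted with multiplicity, is at most the number of sign changes. So $F'$ has at most two zeros in $(0,1/\theta)$.

Since $F'(0)>0$ and $F(\rho_*)\le F(0)$, one zero $\rho_1$ lies in $(0,\rho_*)$. The other is $\rho_*$, and both are simple. Hence $F$ increases strictly on $[0,\rho_1]$, decreases strictly on $[\rho_1,\rho_*]$, and increases strictly thereafter. ∎

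*Part (i).* The function $R$ is continuous on $[0,1]\times[v,\infty)$ and smooth on $(0,1)\times(0,\infty)$. It vanishes at $\rho=0$ and $\rho=1$, is positive in between, and satisfies $R\le hG\le h/(1+x)$. It therefore has a maximum $K>0$ on $[0,1]\times[v,\infty)$, attained at some $(\rho_*,x_*)$ with $0<\rho_*<1$.

Let $a_j=w\theta^j$ be the minimizer in (A.1) at this point. Then $w<hG<h(1-\theta)$. Put $F=Ku-e_a$. By (A.1),
$$F(\rho)+xF(0)\ \le\ \big(K-R(\rho,x)\big)\big(u(\rho)+hx\big) \tag{A.3}$$
on $(0,1)\times(0,\infty)$, with equality at $(\rho_*,x_*)$. The two sides therefore have the same gradient at that point. The right side vanishes there and is nonnegative for $x\ge v$. Consequently
$$F'(\rho_*)=0,\qquad F(0)\ge0,\qquad F(\rho_*)=-x_*F(0),$$
and $F(0)=0$ if $x_*>v$.

Lemma 1 now shows that $\rho_*$ minimizes $F$ on $[0,1]$. In particular, by (A.2),
$$F(\rho_*)\le F(1)=-\Big(h-\frac w{1-\theta}\Big)^2<0 .$$
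Hence $F(0)>0$ and $x_*=v$. It follows that $1+K=C(h,v)$ and $a=a^*$. For any other $\rho\in(0,1)$, the left side of (A.3) at $x=v$ is strictly positive, so $\rho_*$ is the unique maximizer. Finally, (2.1) gives
$$C(h,v)V_h^{\rm or}-V_h(a^*)=\int F\,d\nu\ \ge\ F(\rho_*)\mathrm{Var}(\psi_0)+vF(0)\mathrm E\psi_0^2=vF(0)\bar\psi^2>0 .$$

For the remaining parts we need processes in which the durations almost reveal the oracle's forecast.

**Lemma 2.** *For each $\rho\in(0,1)$ there is a sequence of binomial processes in $\mathcal M$ along which*
$$V_h^{\rm opt}/\mathrm E\psi_0^2\to u(\rho)+hv\ \text{ for every }h,\qquad f/\mathrm E\psi_0^2\ge(1-o(1))(P_\rho+v)\ \text{ uniformly on }|z|=1 .$$

*Proof.* Take $\bar\psi=1$. Fix $k$, set $1-\gamma_k=\tau=\rho^{2/k}$, and let $m_0\uparrow2$ and $b\downarrow1$. Let $L$ be the number of multipliers equal to $2-m_0$ at date 0. Then $\log X_0/\log(2-m_0)-L\to0$ in probability. So the element $\hat L$ of $\{0,\dots,k\}$ nearest to this ratio equals $L$ with probability tending to one.

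The oracle's forecast is $\sum_{i=1}^h\prod_j\{1+(1-\gamma_j)^i(M_{j,0}-1)\}$. Uniformly over the states, it approaches the bounded function
$$\varphi(L)=\sum_{i=1}^h(1+\tau^i)^{k-L}(1-\tau^i)^L .$$
The feasible forecast $\varphi(\hat L)$ thus shows that $V_h^{\rm opt}-V_h^{\rm or}\to0$.

In the same limit, $\mu/\mathrm E\psi_0^2$ converges weakly to $2^{-k}\sum_{l=1}^k\binom kl\delta_{\rho^{2l/k}}$. As $k\to\infty$, this measure converges to $\delta_\rho$ by the law of large numbers. Choose a diagonal sequence along which $\mu/\mathrm E\psi_0^2\to\delta_\rho$ and $V_h^{\rm opt}-V_h^{\rm or}\to0$ for each $h$. The first claim follows from (2.1). The second follows because $P_{\rho'}/P_\rho\to1$ uniformly as $\rho'\to\rho$. ∎

*Parts (ii) and (iii).* Take the sequence of Lemma 2 with $\rho=\rho_*$. Uniformly in $a$,
$$\frac{V_h(a)}{V_h^{\rm opt}}\ \ge\ (1-o(1))\Big(1+\frac{e_a(\rho_*)+ve_a(0)}{u(\rho_*)+hv}\Big).$$
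By (A.1), the last factor is at least $C(h,v)$, with equality only for $a=a^*$. Together with (i), this proves both parts. ∎

### A.3 Proof of Proposition 2

(i) For $h=1$ and $x=v$, equation (3.1) gives $1-\rho^2=vG^2/\{(1-G)(1-vG)\}$. As $\rho$ ranges over $(0,1)$, so does $y=(1+v)G$. Substitution yields
$$\frac1R=\frac{1-\rho^2+v}{v\rho^2G}=\frac{1+v}y+\frac1{1-y}-1 .$$
The minimum over $y$ is $(1+\sqrt{1+v})^2-1$, which proves the formula.

(ii) Write $\ell=\ell_h$, and take $\theta=\ell/(1+\ell)$, $w=h(1-\theta)$ and $K=h/(1+2\ell)$. By (A.2),
$$e_a(0)=Kh,\qquad e_a(1)=0,\qquad e_a'(1)=-2Kh\ell^2 .$$
Also $u(0)=h$, $u(1)=0$ and $u'(1)=-2\sum_{j\le h}j^2=-2h\ell^2$. Hence $F(0)=F(1)=F'(1)=0$. Lemma 1 with $\rho_*=1$ gives
$$e_a(\rho)\le Ku(\rho),\qquad0\le\rho\le1, \tag{A.4}$$
with strict inequality on $(0,1)$. By (2.1) this proves the bound on $V_h(a)$, and by (A.1) it gives $C(h,v)<C_0(h)$. The inequality $\ell>h/\sqrt3$ gives $K<\sqrt3/2$.

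Finally, let $v\to0$ with $1-\rho^2=v/\{\ell(1+\ell)\}$. Then $G\to1/(1+\ell)$ and $u(\rho)/v\to h\ell/(1+\ell)$, so $R(\rho,v)\to K$. ∎

### A.4 Proof of Proposition 3

Write $\gamma=\gamma_k$. Each $1-\rho_J$ is of exact order $\gamma$, and so is $q=2\int(1-\rho)\,d\mu$. Thus $h$ is of exact order $\gamma^{-1/2}$. We have $u(\rho_J)\sim2(1-\rho_J)h^3/3$, so
$$V_h^{\rm or}\sim h\sigma^2+qh^3/3\sim h\sigma^2(1+y^2/3).$$

*The linear forecast.* Let $\rho_-$ and $\rho_+$ be the smallest and largest of the $\rho_J$. The identity $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$ gives, uniformly on the circle,
$$(1-o(1))\Big(\sigma^2+\frac q{|1-\rho_-z|^2}\Big)\le f\le(1+o(1))\Big(\sigma^2+\frac q{|1-\rho_+z|^2}\Big).$$
The error $V_h^{\rm lin}$ is monotone in $f$. Each expression in large parentheses is the spectrum of an AR(1) process plus noise, with noise ratio $x=\sigma^2(1-\rho_\pm^2)/q$ bounded away from zero and infinity. By (3.1), $G\sim\sqrt{(1-\rho_\pm^2)/x}=\sqrt q/\sigma$. Since $g(\rho_\pm)\sim h$, formula (A.1) gives
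$$V_h^{\rm lin}\sim h\sigma^2+qh^3/3+h^2\sigma\sqrt q\sim h\sigma^2(1+y^2/3+y).$$

*The optimal forecast.* The oracle's forecast differs from $h\psi_0$ by $O(h^2\gamma)=O(1)$ in $L^2$. To prove $V_h^{\rm opt}\sim V_h^{\rm or}$, it is therefore enough to estimate $\psi_0$ with mean square error $o(1/h)$. We compare two windows, in the spirit of Lepski (1990).

Fix $\eta\in(0,1)$, and set $n_1=\lceil\eta h\rceil$ and $n_2=\lceil h/\eta\rceil$. Let $\bar X_n$ and $\bar\epsilon_n$ be averages over the last $n$ dates. Let $\hat\psi$ be the point of $[\bar X_{n_1}-\eta,\bar X_{n_1}+\eta]$ nearest to $\bar X_{n_2}$.

Let $B_n$ be the event that no multiplier is redrawn during the last $n$ dates, so that $\mathbb P(B_n^c)\le kn\gamma$. Given the redrawing dates, each $\psi_i$ has its stationary law and the innovations are independent of it. We split $\mathrm E(\hat\psi-\psi_0)^2$ into three parts.

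On $B_{n_2}$, we have $\bar X_n-\psi_0=\psi_0(\bar\epsilon_n-1)$ for both windows, and
$$|\hat\psi-\psi_0|\le\max\{|\bar X_{n_2}-\psi_0|,\ (|\bar X_{n_1}-\psi_0|-\eta)_+\}.$$
The variables $n\psi_0^2(\bar\epsilon_n-1)^2$ are uniformly integrable, by the central limit theorem and the constancy of their means. So this event contributes at most $\sigma^2/n_2+o(1/n_1)$.

On $B_{n_1}\setminus B_{n_2}$, we have $|\hat\psi-\psi_0|\le\eta+\psi_0|\bar\epsilon_{n_1}-1|$. This contributes at most $2kn_2\gamma(\eta^2+\sigma^2/n_1)$.

On $B_{n_1}^c$, we have $|\hat\psi-\psi_0|\le1+\bar X_{n_1}+\psi_0$. This contributes $O(n_1\gamma)$.

Since $\gamma h^2$ is bounded, $\limsup h\,\mathrm E(\hat\psi-\psi_0)^2\le c\eta$ with $c$ independent of $\eta$. Letting $\eta\to0$ proves the limit. For the last assertion, choose $\gamma_k$ as a function of $h$ so that $y=\sqrt3$, and apply Propositions 1 and 2. ∎

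### A.5 Proof of Proposition 4

Define $s_j$ by the formal expansion $\sum_js_jz^j=1/\{(1-z)A(z)\}$, and let $S_h(z)=\sum_{j<h}s_jz^j$. Iterating the model shows that its forecast error for $T_h$ has transfer function $D_h=AS_h$. Thus $V_h(A)=\langle|D_h|^2f\rangle$, and the first $h$ coefficients of $D_h$ equal one. We now write $u_h$ for $u$.

We use the following consequence of the Cauchy–Schwarz inequality. For a power series $\varphi$ with square-summable coefficients,
$$\lambda\,|\varphi(1-\lambda)|^2\le\|\varphi\|^2,\qquad0<\lambda\le1. \tag{A.5}$$

**Lemma 3.** *Let $\nu$ be a nonzero finite measure on $[0,1)$ with at least the fraction $v/(1+v)$ of its mass at zero. Put*
$$f=\int P_\rho\,d\nu,\qquad \tilde f(\lambda)=\int\frac{1-\rho}{(1-\rho+\lambda)^2}\,d\nu,\qquad Q(\lambda)=A(1-\lambda)^2\tilde f(\lambda).$$
*Suppose that $\langle|D_h|^2f\rangle\le K\int u_h\,d\nu$ for all $h\le H$, where $K\le H$ and $H$ exceeds a constant depending on $v$. Then, for $\lambda\in[\lambda_H,1]$ and $\lambda'\in(0,1]$,*
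$$\Big\langle\frac{|A|^2f}{|1-(1-\lambda)z|^2}\Big\rangle\le112K\,\frac{Q(\lambda)}\lambda, \tag{A.6}$$
$$Q(\lambda')\le112K\,\frac{(\lambda+\lambda')^2}{\lambda\lambda'}\,Q(\lambda). \tag{A.7}$$

*Proof.* Let $r=1-\lambda$. Interchanging sums gives a truncated version of the formula for discounted forecasts of Hansen and Sargent (1980):
$$\sum_{h\ge1}r^{h-1}z^{-h}D_{\min(h,H)}(z)=\frac{A(z)S_H(r)}{z-r},\qquad|z|=1 .$$
We have $u_h(\rho)\le2(1-\rho)h\min\{h,(1-\rho)^{-1}\}^2$ and $\min\{h,(1-\rho)^{-1}\}(1-\rho+\lambda)\le1+h\lambda$. Hence $\int u_h\,d\nu\le2h(1+h\lambda)^2\tilde f(\lambda)$. Apply the Cauchy–Schwarz inequality to the sum and average against $f$. Using $\sum hr^{h-1}=\lambda^{-2}$ and $\sum h^3r^{h-1}\le6\lambda^{-4}$, we obtain
$$S_H(r)^2\Big\langle\frac{|A|^2f}{|1-rz|^2}\Big\rangle\le\frac{2K\tilde f(\lambda)}\lambda\sum_{h\ge1}r^{h-1}h(1+h\lambda)^2\le\frac{28K\tilde f(\lambda)}{\lambda^3}.$$

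Next, $f\ge\nu(\{0\})$ and $u_H\le H^2$ imply $\|D_H\|^2\le H^3(1+1/v)$. Since $r^H\le H^{-3}$, for large $H$ we have
$$A(r)S_H(r)=D_H(r)\ge\frac{1-r^H}\lambda-\frac{r^H\|D_H\|}{\sqrt\lambda}\ge\frac1{2\lambda}.$$
Combining the last two displays proves (A.6).

For (A.7), apply (A.5) at $\lambda'$ to $A(z)/\{(1-\rho z)(1-rz)\}$. This gives
$$\Big\langle\frac{|A|^2P_\rho}{|1-rz|^2}\Big\rangle\ge\frac{(1-\rho)\,\lambda'A(1-\lambda')^2}{(1-\rho+\lambda')^2(\lambda+\lambda')^2}.$$
Integrate over $\nu$ and use (A.6). ∎

We turn to the proposition. The symbol $\asymp$ denotes equality up to factors that do not depend on $b$, $\lambda$ or $A$. Here $\gamma_j\asymp b^{j-k-1}$ and $1-\rho_J\asymp\gamma_{\max J}$, so
$$\tilde f(\lambda)\asymp1+\sum_{i=1}^k\frac{b^{-i}}{(b^{-i}+\lambda)^2}.$$
Consider the intervals $I_l=[b^{-(l+1)/2},b^{-l/2}]$ for $l=0,\dots,2k$. They lie in $[\lambda_H,1]$ when $b$ is large. On $I_l$ we have $\tilde f\asymp b^{l/2}$ if $l$ is even, and $\tilde f\asymp b^{-(l+1)/2}\lambda^{-2}$ if $l$ is odd.

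The rational function $\lambda\mapsto A(1-\lambda)$ has at most $2p$ zeros and poles $\zeta$. Their moduli cut $I_l$ into at most $2p+1$ pieces. Take the longest piece on the logarithmic scale, and trim it by a factor 2 at each end. This leaves an interval $I_l'$ whose endpoints have ratio at least $b^{1/(4p+2)}/4$.

On $I_l'$ we have $|\lambda-\zeta|\asymp\max(\lambda,|\zeta|)$ for every $\zeta$. So $|A(1-\lambda)|$ is comparable to a constant multiple of $\lambda^{m_l}$, where $m_l$ is the number of zeros minus the number of poles with modulus below $I_l'$. Since $\sum_l|m_{l+1}-m_l|\le2p<2k$, the sequence $(m_l)$ cannot be $0,1,0,\dots,1,0$. Hence, on some $I'_l$, $Q$ is comparable to a constant multiple of $\lambda^n$ with $|n|\ge2$.

Let $K=\max_{h\le H}V_h(A)/V_h^{\rm or}$. If $K\le H$, apply (A.7) to the endpoints of this interval, in the appropriate order. If their ratio is $\Gamma\ge1$, we obtain $c\,\Gamma^2\le K\Gamma$, and so $K\ge c'b^{1/(4p+2)}$. The same bound is trivial if $K>H$. Since $V_h^{\rm lin}\le2V_h^{\rm or}$, the first assertion follows.

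For the second assertion, note that $f\asymp f_0:=1+\sum_jP_{1-\gamma_j}$, and that $f_0$ is the spectrum of an invertible ARMA$(k,k)$ process. The autoregressive representation of that process is a model of order $k$. Its iterated forecasts are the best linear ones under $f_0$ at every horizon. Under $f$ they therefore have error $\asymp V_h^{\rm lin}\le2V_h^{\rm opt}$, uniformly in $h$. ∎

### A.6 Proof of Proposition 5

In this section $c$ denotes constants that depend only on $v$.

(i) Let $K=K_H(A)$. We may assume $K\le H$. By Lemma 2, the hypothesis of Lemma 3 holds for $\nu=\delta_\rho+v\delta_0$ and every $\rho\in(0,1)$.

Given $\lambda\in[\lambda_H,1)$, choose $\rho=1-\lambda^2$. Then $\tilde f(\lambda)\le1+v$. Also $|1-(1-\lambda)z|\le|1-\rho z|+\lambda$, so
$$P_\rho+v\ \ge\ \min(1,v)\,\frac{\lambda^2+|1-\rho z|^2}{|1-\rho z|^2}\ \ge\ \frac{\min(1,v)}2\,\frac{|1-(1-\lambda)z|^2}{|1-\rho z|^2}.$$
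With $\chi(\lambda)=A(1-\lambda)^2/\lambda$, inequality (A.6) therefore yields
$$\Big\|\frac{A(z)}{1-(1-\lambda^2)z}\Big\|^2\le cK\chi(\lambda). \tag{A.8}$$

Let $\varphi(z)=A(z)/\{1-(1-\lambda_H)z\}$, and take $\lambda_H\le\lambda\le\sqrt{\lambda_H}$. On the circle, $|1-(1-\lambda^2)z|\le2|1-(1-\lambda_H)z|$. Moreover $\chi(\lambda)\le4\lambda\,\varphi(1-\lambda)^2$. So (A.8) gives
$$\|\varphi\|^2/\lambda\le cK\,\varphi(1-\lambda)^2 .$$
Integrate over this range of $\lambda$, and use the Fejér–Riesz inequality $\int_0^1|\varphi(r)|^2dr\le\pi\|\varphi\|^2$ (Duren, 1970, Chapter 3). Since $\|\varphi\|>0$, we obtain $\frac12\log(1/\lambda_H)\le c\pi K$. This proves (i).

(ii) Here $s_j=\prod_{i\le j}(1+d/i)$ is increasing, and $s_{h-1}\le(eh)^d\le e^2\sqrt h$ for $h\le H$. On the circle, $|S_h|\le hs_{h-1}$ and $|(1-z)S_h|\le2s_{h-1}$. Also $|1-\rho z|\ge\max(1-\rho,|1-z|/2)$. Writing $m=\min\{h,(1-\rho)^{-1}\}$, we get
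$$|D_h|^2P_\rho\le4e^4h\,(1-\rho^2)\,m^2\,|1-z|^{2d-2}.$$
The bound $|1-e^{i\omega}|\ge2|\omega|/\pi$ on $[-\pi,\pi]$ gives $\langle|1-z|^{2d-2}\rangle\le1/(2d-1)=\frac12\log H$.

On the other hand, for $j\ge h/2$ we have $1+\dots+\rho^{j-1}\ge\frac12(1-e^{-1})m$. Hence $u_h(\rho)\ge h(1-\rho^2)m^2/21$. It follows that $\langle|D_h|^2P_\rho\rangle\le42e^4(\log H)\,u_h(\rho)$ for all $\rho\in[0,1)$. Integrating over $\nu$ proves (ii).

(iii) Apply (A.5) at $\lambda'\in[\lambda^2,1]$ to the function in (A.8). This gives $\chi(\lambda')\le cK\chi(\lambda)$. Taking $\lambda'=1$ yields $\chi(\lambda)\ge1/(cK)$.

The same inequality gives $\chi(\lambda)\le cK\chi(\sqrt\lambda)$. The hypothesis of Lemma 3 at $h=1$ gives $\|A\|^2\le cK$, so $\chi(\lambda)\le cK\lambda^{-2}$ by (A.5). Iterating $n$ times, we obtain
$$(cK)^{-1}\le\chi(\lambda)\le(cK)^{n+1}H^{2^{1-n}},\qquad\lambda_H\le\lambda<1 .$$
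When $K=H^{o(1)}$, let $H\to\infty$ and then $n\to\infty$. ∎

### A.7 Proof of Proposition 6

Rescale time so that $t=1$. Let $Z(s)$ be the multiplier vector that governs the duration in progress at time $s$. Let $\mathbf P$ be the symmetric transition matrix of the multipliers, and $\pi$ the uniform law on their states.

With exponential innovations, events occur at rate $\Lambda(x)=1/\psi(x)$ in state $x$, and at each event the state moves according to $\mathbf P$. So $Z$ is a Markov process with generator $\mathcal L=\Lambda(\mathbf P-I)$. This generator is self-adjoint and nonpositive in $L^2(\tilde\pi)$, where $\tilde\pi=\pi\psi/\bar\psi$ is the stationary law.

Events that lead to state $x$ occur at the stationary rate $\pi(x)/\bar\psi=\tilde\pi(x)\Lambda(x)$. The covariance density of $N$ at lag $s>0$ is therefore
$$\mathrm{Cov}_{\tilde\pi}(\Lambda,e^{s\mathcal L}\Lambda)=\int e^{-\kappa s}\,m(d\kappa),$$
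where $m$ is the spectral measure of $\Lambda-1/\bar\psi$ with respect to $-\mathcal L$.

Normalize $\mathrm E\xi_j^2=1$ and let $c_0=\mathrm E\xi_j^4/\bar\psi$. For a test function $\varphi$,
$$\mathrm{Var}\Big(\sum_j\varphi(t_j)\xi_j^2\Big)=c_0\int\varphi^2+\int W_\kappa(\varphi)\,m(d\kappa),\qquad W_\kappa(\varphi)=\iint\varphi(s)\varphi(s')e^{-\kappa|s-s'|}\,ds\,ds' .$$
Consider first the target $QV=\sum_{0<t_j\le1}\xi_j^2$. The best forecast is $\int_0^1e^{s\mathcal L}\Lambda(Z(0))\,ds$. Its error is $c_0+\int U_\kappa\,m(d\kappa)$, where
$$U_\kappa=W_\kappa(\mathbf 1_{(0,1]})-\Big(\frac{1-e^{-\kappa}}\kappa\Big)^2 .$$
The error of the proposed forecast corresponds to $\varphi(s)=\mathbf 1_{(0,1]}(s)-\sqrt3e^{\sqrt3s}\mathbf 1_{\{s\le0\}}$. This function has $\int\varphi=0$ and $\int\varphi^2=1+\sqrt3/2$.

Put $\rho=e^{-\kappa/h}$ in (A.4), divide by $h^2$, and let $h\to\infty$. Since $h(1-\theta)\to\sqrt3$ and $K\to\sqrt3/2$, the Riemann sums converge and give $W_\kappa(\varphi)\le(1+\sqrt3/2)U_\kappa$. This proves the bound for $QV$, and for $N(1)$ on setting $\xi_j^2=1$.

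Realized variance equals $QV$ plus a sum of products $\xi_i\xi_j$ of distinct future jumps. By symmetry, that sum has mean zero given the past, the event times and all the $|\xi_j|$. It therefore adds the same amount to both errors, which preserves the bound. ∎
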